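# Detection limits of structure identification by the geographically weighted quantile lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The GWQlasso of Wang, Xu and Yan (2018) declares a coefficient spatially varying when its local slopes survive an adaptive group lasso. We determine how weak a variation it can identify, measured in the $L^2$ norm. We assume a regular grid of $n$ sites, independent errors, and bounded standardized covariates whose variance inflation factors are not all equal. The coefficients have bounded second derivatives and are constant near the edge of the region. Kernels are Lipschitz with compact support, and bandwidths lie between $n^{-1/2}\log^2n$ and $(\log n)^{-2}$.

For every such kernel, there are variations of order $n^{-3/10}$ at which no bandwidth and no penalty recover the structure, with probability tending to one. The exponent $3/10$ is sharp as a supremum over kernels, and the exact exponent of the Epanechnikov kernel is $7/24$. With a non-random bandwidth, these exponents become $5/18$ and $1/4$. Thresholding the unpenalized coefficient maps attains the better exponent $1/3$.

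**Keywords:** Geographically weighted quantile regression; Structure identification; Adaptive group lasso; Detection limit; Kernel choice

## 1. Introduction

Geographically weighted quantile regression (GWQR) (Chen et al., 2012) describes a conditional quantile through coefficients that depend on location:

$$Y_i=\sum_{j=1}^p\beta_j(s_i)X_{ij}+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $s_i\in\mathbb R^2$ and the $\tau$th quantile of $\epsilon_i$ is zero. Before interpreting a map of $\beta_j$, one needs to know whether this coefficient varies, is a non-zero constant, or vanishes.

For a scalar index, Kim (2007) and Wang et al. (2009) developed constancy tests in quantile regression. Penalization is an alternative to testing. Wang and Xia (2009) applied a group lasso to kernel estimates of the coefficients, and Wang and Kulasekera (2012) penalized their derivatives as well. Wang and Li (2017) took this approach to geographically weighted regression. Wang, Xu and Yan (2018) extended it to model (1) under the name GWQlasso. They stated a selection consistency theorem for fixed coefficients, and concluded from simulations that the kernel matters little.

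Consistency for fixed coefficients does not say how much variation is needed. In mean regression, a twice differentiable surface can be estimated at rate $n^{-1/3}$ (Stone, 1982), and a departure from constancy can be detected at rate $n^{-2/5}$ (Ingster, 1993; Guerre and Lavergne, 2002). We know of no corresponding lower bound for methods that penalize local slopes.

Under the conditions of Section 3, we show that the GWQlasso reaches neither rate, even when it is tuned with knowledge of the truth. Table 1 gives the exponents, each supported by a lower bound and a matching upper bound. The kernel changes the exponent, although all the kernels considered are non-negative and of second order.

**Table 1.** Exponent $\alpha$ of the smallest variation $n^{-\alpha}$ that the GWQlasso identifies.

| Kernel | Non-random bandwidth | Data-dependent bandwidth |
|---|---|---|
| Epanechnikov | $1/4$ | $7/24$ |
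| Bisquare | $1/4$ | $9/32$ |
| $(1-y^2)_+^q$, $q\ge1$ | $1/4$ | $1/4+1/(8q+16)$ |
| Supremum over kernels satisfying (C3) | $5/18$ | $3/10$ |

The cause is a conflict between scales. A local slope at bandwidth $h$ has noise of order $n^{-1/2}h^{-2}$, so a broad hill of height $r$ requires $h^2\gtrsim n^{-1/2}/r$. A ripple of the same height can have wavelength $\sqrt r$, and is damped once $h^2\gg r$. The two requirements meet at $r=n^{-1/4}$. Any further gain comes from the tail of the kernel's Fourier transform.

Fourier transforms were used to compare kernels by Cline (1988), and the effect of their zeros is familiar in deconvolution (Johnstone and Raimondo, 2004). Our proofs also use a local Bahadur expansion (cf. Chaudhuri, 1991), the primal–dual witness argument (Wainwright, 2009) and the Rudin–Shapiro signs (Rudin, 1959).

Section 2 describes the model and the method, and Section 3 states the results. Section 4 constructs the surfaces that the method misses. Section 5 concludes, and the proofs are in Appendix A.

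## 2. Geographically weighted quantile regression model

### 2.1. Model and notations

The study region is $[0,1]^2$, and $Q=[1/4,3/4]^2$. Fix $p$, $\tau\in(0,1)$ and $L>0$. We consider coefficients $\beta_j=c_j+\phi_j$, where $|c_j|\le L$ and $\phi_j\in C^2(\mathbb R^2)$ is supported in $Q$, with second partial derivatives bounded by $L$. The true structure is

$$\mathcal A_V=\{j:\phi_j\ne0\},\qquad \mathcal A_C=\{j:\phi_j=0,\ c_j\ne0\},\qquad \mathcal A_Z=\{j:\beta_j=0\}.$$

Let $\mathcal F(r)$ be the set of such $\beta$ with $\|\phi_j\|_{L^2}\ge r$ for $j\in\mathcal A_V$ and $|c_j|\ge r$ for $j\in\mathcal A_C$.

We write $|\cdot|$ for the Euclidean norm. For arrays indexed by the sites, $\langle x,y\rangle=n^{-1}\sum_tx_t^Ty_t$ and $\|x\|^2=\langle x,x\rangle$.

### 2.2. Local-linear GWQR and the GWQlasso

Let $\rho_\tau(z)=z\{\tau-I(z<0)\}$ and $K_h=h^{-2}K(\cdot/h)$. For levels $a_{tj}\in\mathbb R$ and slopes $b_{tj}\in\mathbb R^2$, put

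$$\mathcal L_h(a,b)=\sum_{t=1}^n\sum_{i=1}^n\rho_\tau\Big[Y_i-\sum_jX_{ij}\{a_{tj}+b_{tj}^T(s_i-s_t)\}\Big]K_h(|s_i-s_t|).$$

Let $(\tilde a,\tilde b)$ minimize $\mathcal L_h$, and write $a_j=(a_{tj})_t$ and $b_j=(b_{tj})_t$. The GWQlasso estimate $(\hat a,\hat b)$ minimizes

$$\mathcal L_h(a,b)+\sqrt n\sum_j\big(\lambda_{1j}\|a_j\|+\lambda_{2j}\|b_j\|\big),\qquad
\lambda_{1j}=\frac{\lambda}{\|\tilde a_j\|^{3/2}},\quad \lambda_{2j}=\frac{2^{3/4}\lambda}{\|\tilde b_j\|^{3/2}}.\tag{2}$$

These are Eqs. (8) and (14) of Wang, Xu and Yan (2018). An infinite weight forces its group to vanish.

The estimated set of varying coefficients is $\hat{\mathcal A}_V=\{j:\hat b_j\ne0\}$. Any other index belongs to $\hat{\mathcal A}_C$ if $\hat a_j\ne0$, and to $\hat{\mathcal A}_Z$ otherwise. Our results concern exact minimizers and hold for every choice among them.

## 3. Theoretical properties of the GWQlasso

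### 3.1. Lower bounds

We use the following conditions.

**(C1)** $n=m^2$, and the sites are the centres of the cells of the regular $m\times m$ partition of $[0,1]^2$.

**(C2)** The pairs $(X_i,\epsilon_i)$ are i.i.d. with a fixed law, and $\epsilon_i$ is independent of $X_i$. The vector $X_i$ is bounded, $X_{i1}=1$, the other components have mean zero and variance one, and $\Omega=EX_iX_i^T$ is non-singular. The error has a bounded Lipschitz density $f$, with $P(\epsilon_i<0)=\tau$ and $f_0=f(0)>0$.

**(C3)** $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$ and is not identically zero.

**(C4)** The variance inflation factors $V_j=(\Omega^{-1})_{jj}$, $2\le j\le p$, are not all equal.

Put $\mathcal H_n=[n^{-1/2}\log^2n,\ (\log n)^{-2}]$, and $K_q(y)=(1-y^2)_+^q$ for $q\ge1$.

**Remark 1.** Condition (C3) is the kernel condition of Wang, Xu and Yan (2018), with the support rescaled. Condition (C4) allows arbitrarily weak collinearity. It holds for three or more non-intercept covariates with correlations $\varrho^{|j-j'|}$, $0<|\varrho|<1$, which is the correlation pattern of their simulations. The lower bounds also apply to any class of coefficients containing $\mathcal F(r)$.

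**Theorem 1 (Arbitrary tuning).** *Suppose that (C1)–(C4) hold. There are $c>0$ and $\beta^{(n)}\in\mathcal F(cn^{-3/10})$ such that*

$$P_{\beta^{(n)}}\big\{\hat{\mathcal A}_V=\mathcal A_V\text{ for some }h\in\mathcal H_n\text{ and some }\lambda>0\big\}\to0.$$

*If $K=K_q$, the same holds with $3/10$ replaced by $1/4+1/(8q+16)$.*

Theorem 1 covers every rule for choosing $\lambda$ and $h\in\mathcal H_n$, including BIC and cross-validation. The true structure is absent from all the solution paths.

**Theorem 2 (Non-random bandwidth).** *Suppose that (C1)–(C4) hold. There is $c>0$ such that, for every non-random sequence $h_n\in\mathcal H_n$, some $\beta^{(n)}\in\mathcal F(cn^{-5/18})$ satisfy*

$$P_{\beta^{(n)}}\big\{\hat{\mathcal A}_V=\mathcal A_V\text{ at bandwidth }h_n\text{ for some }\lambda>0\big\}\to0.$$

*If $K=K_q$, the same holds with $5/18$ replaced by $1/4$.*

Both theorems remain true if the level penalties $\lambda_{1j}$ are arbitrary non-negative functions of the data.

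### 3.2. Choice of the bandwidth and the penalization parameter

For $\nu\ge2$, define

$$\alpha_\nu=\frac{\nu+1}{4\nu+2},\qquad h_\nu=n^{-\nu/(8\nu+4)}.\tag{3}$$

Given a constant $\Lambda$, let $\hat h_\nu$ be any $h\in[h_\nu,2h_\nu]$ that maximizes the number of indices $j$ with $\|\tilde b_j\|\ge\Lambda n^{-1/2}h^{-2}$.

**Theorem 3 (Attainment).** *Suppose that (C1)–(C3) hold, and take $\lambda=\Lambda n^{1/4}h^{-3}$. In each case below, for every sufficiently large $\Lambda$ there is $M$ such that*

$$\inf_{\beta\in\mathcal F(Mn^{-\alpha})}P_\beta\big\{(\hat{\mathcal A}_V,\hat{\mathcal A}_C,\hat{\mathcal A}_Z)=(\mathcal A_V,\mathcal A_C,\mathcal A_Z)\big\}\to1.$$

1. *$K$ is arbitrary, $h=n^{-1/8}$ and $\alpha=1/4$.*
2. *$K(y)=(1-y)_+^3$, $h=n^{-1/9}$ and $\alpha=5/18$.*
3. *$K=K_q$, $h=\hat h_{q+3/2}$ and $\alpha=1/4+1/(8q+16)$.*
4. *$2<\nu<5/2$, $K$ is the kernel constructed for this $\nu$ in Lemma 2, $h=\hat h_\nu$ and $\alpha=\alpha_\nu$.*

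Since $\alpha_\nu\uparrow3/10$ as $\nu\downarrow2$, Theorems 1–3 establish Table 1. The next proposition, a routine consequence of the estimation rate, shows that these limits belong to the method and not to the model.

**Proposition 1.** *Suppose that (C1)–(C3) hold. Take $h=n^{-1/6}$ and $\bar a_j=n^{-1}\sum_t\tilde a_{tj}$. Declare $\beta_j$ varying if $\|\tilde a_j-\bar a_j\|>\Lambda n^{-1/3}$. Otherwise, declare it a non-zero constant if $|\bar a_j|>\Lambda n^{-1/3}$, and zero if not. For suitable constants $\Lambda$ and $M$, this rule recovers the structure with probability tending to one, uniformly on $\mathcal F(Mn^{-1/3})$.*

## 4. Kernels and hard coefficient surfaces

### 4.1. The response of the local slope

Put $\sigma=(nh^2)^{-1/2}$. The appendix reduces the behaviour of the GWQlasso to a comparison of $\sigma$ with

$$S_h(\phi)=\Big\|\int K(|v|)\,v\,\phi(\cdot+hv)\,dv\Big\|_{L^2(\mathbb R^2)}.$$

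Writing $J$ for the Bessel functions, we have

$$\int K(|v|)\,v\,e^{\mathrm i\xi^Tv}dv=\mathrm i\,k(|\xi|)\frac{\xi}{|\xi|},\qquad k(x)=2\pi\int_0^1y^2K(y)J_1(xy)\,dy.\tag{4}$$

Plancherel's theorem gives

$$S_h(\phi)^2=(2\pi)^{-2}\int k(h|\xi|)^2|\hat\phi(\xi)|^2d\xi.\tag{5}$$

**Lemma 1.** *Under (C3), the following hold.*

*(a) $k$ is real-analytic, and $k(x)\ge cx$ on $[0,1]$.*

*(b) $|k(x)|+|k'(x)|\le C(1+x)^{-\nu_0}$ with $\nu_0=3/2$. For $K_q$ one may take $\nu_0=q+3/2$.*

*(c) $\int k(|\xi|)^2|\xi|^2d\xi<\infty$.*

*(d) $\min_{T/2\le x\le T}|k(x)|\le CT^{-4}$ for $T\ge1$. For $K_q$ the minimum is zero when $T$ is large.*

Part (c) limits the average response at high frequencies, and leads to the exponent $3/10$. Part (d) limits the worst response, and leads to $5/18$.

For the converse bounds, say that $K$ has *typical decay* $\nu$ if

$$\lim_{\eta\downarrow0}\ \sup_{x>0}\ \mathrm{Leb}\big\{y\in[1,2]:|k(xy)|\le\eta\min(x,x^{-\nu})\big\}=0.\tag{6}$$

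**Lemma 2.** *(a) For $K(y)=(1-y)_+^3$, we have $k(x)\ge c\min(x,x^{-4})$.*

*(b) $K_q$ has typical decay $q+3/2$. For each $\nu\in(2,5/2)$, some non-increasing kernel satisfying (C3) has typical decay $\nu$.*

### 4.2. Three surfaces

Rudin (1959) gives signs $R_1,R_2,\ldots\in\{-1,1\}$ such that

$$\Big|\sum_{j=1}^JR_je^{\mathrm ijy}\Big|\le5\sqrt J\qquad\text{for all }J\ge1\text{ and }y\in\mathbb R.\tag{7}$$

Fix non-zero smooth functions $\chi$ and $\zeta$, supported in $Q$ and $(0,1)^2$ respectively, with $\int\zeta=0$. For an amplitude $A$ and a frequency $w\ge1$, put $J=\lceil w\rceil$, $s_0=(1/4,1/4)$ and $\mathbf e=(1,0)^T$. Define a hill, a ripple and a mosaic by

$$\phi^{H}(s)=A\chi(s),\qquad \phi^{R}_w(s)=A\chi(s)\cos(w\,\mathbf e^Ts),$$

$$\phi^{M}_w(s)=A\sum_{j,j'=1}^JR_jR_{j'}\,\zeta\{2J(s-s_0)-(j-1,j'-1)\}.$$

All three are supported in $Q$. For large $w$, their $L^2$ and supremum norms are of order $A$, and their second derivatives are $O(Aw^2)$.

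**Lemma 3.** *Under (C3), for all $h\le1$,*

$$S_h(\phi^H)\le CAh,\qquad S_h(\phi^R_w)\le CA\{|k(hw)|+h(hw)^{-\nu_0}\},\qquad S_h(\phi^M_w)\le CA(hw)^{-2}.$$

The mosaic spreads its energy over many frequencies, so no bandwidth can align it with a peak of $k$.

## 5. Conclusions and discussions

Under (C1)–(C4), selection consistency of the GWQlasso extends to shrinking signals as far as the exponents in Table 1, and no further. The loss relative to thresholding the coefficient maps is a power of $n$. When weak spatial variation matters, this favours judging constancy by the spread of the estimated levels.

Several cases are not covered. The lower bounds use (C4) and the slope weights in (2), so they do not address uncorrelated covariates or weights recalibrated to each coefficient's noise level. The Gaussian kernel and bandwidths outside $\mathcal H_n$ are also excluded. The upper bounds assume that the variation stays away from the edge of the region. All results are asymptotic.

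## Appendix A. Proofs

Constants may depend on $\tau$, $L$, $K$, the law in (C2) and the fixed auxiliary functions. Constants and $o(\cdot)$ terms are uniform in $h\in\mathcal H_n$, the site, the coefficients and the penalties. Throughout, $n$ is large.

### A.1. Proofs of Lemmas 1–3

We use standard Bessel identities and the expansion

$$J_a(x)=\{2/(\pi x)\}^{1/2}\cos(x-a\pi/2-\pi/4)+O(x^{-3/2})$$

(Watson, 1944). Fix a non-zero smooth function $\psi\ge0$ supported in $(1/2,1)$.

**Proof of Lemma 1.** Part (a) follows from (4), since $J_1(y)\ge y/3$ on $[0,1]$. Integration by parts gives

$$k(x)=-\frac{2\pi}{x}\int_0^1K'(y)\,y^2J_2(xy)\,dy.\tag{A.1}$$

Since $|J_2(y)|+|J_2'(y)|\le Cy^{-1/2}$, this proves (b) with $\nu_0=3/2$. For $K_q$, Sonine's integral gives

$$k(x)=2^{q+1}\pi\,\Gamma(q+1)\,x^{-q-1}J_{q+2}(x),\tag{A.2}$$

which proves the claims about $K_q$ in (b) and (d). Part (c) holds because $K(|v|)v$ has a square-integrable gradient.

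For (d), put $\Phi(v)=\int\psi(|\xi|)(\xi/|\xi|)e^{\mathrm i\xi^Tv}d\xi$. This is a Schwartz function whose moments all vanish. By (4),

$$\mathrm i\int k(T|\xi|)\psi(|\xi|)\,d\xi=\int\{K(|v|)-K(0)\}\,v^T\Phi(Tv)\,dv=O(T^{-4}),$$

because $|K(|v|)-K(0)|\le C|v|$. If $k$ has no zero in $[T/2,T]$, the left side has modulus at least $c\min_{[T/2,T]}|k|$. If it has a zero, there is nothing to prove. ∎

**Proof of Lemma 2.** (a) The Fourier transform of $K(|\cdot|)$ on $\mathbb R^4$, at radius $x$, equals $2\pi k(x)/x$. For $K(y)=(1-y)_+^3$, this transform lies between two positive multiples of $(1+x)^{-5}$ (Wendland, 2005, Theorem 10.35, with dimension 4 and smoothness index 0).

(b) It suffices to show that $x^\nu k(x)=\Psi(x)+o(1)$ as $x\to\infty$, for a function $\Psi$ satisfying

$$\lim_{\eta\downarrow0}\ \sup_{x\ge1}\ \mathrm{Leb}\{z\in[x,x+1]:|\Psi(z)|\le\eta\}=0.\tag{A.3}$$

Indeed, given $\varepsilon>0$, this makes the measure in (6) at most $\varepsilon$ for all small $\eta$ and all $x$ beyond some $x_0$. For $x\le x_0$, the same follows from Lemma 1(a), since $k$ has finitely many zeros in $[1/2,2x_0]$.

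For $K_q$, (A.2) gives a cosine for $\Psi$. For $2<\nu<5/2$, define

$$K(y)=\int_y^\infty z^{-3/2}\psi(z)\Big\{B+\sum_{j\ge1}R_j\,j^{3/2-\nu}\cos(Djz-5\pi/4)\Big\}dz,$$

where $D$ is chosen below. The series converges uniformly, by (7) and summation by parts. For large $B$, the kernel is therefore non-increasing and satisfies (C3).

Let $\varphi(x)=\int\psi(y)\cos(xy)\,dy$. This entire function decreases faster than any power on the strip $|\operatorname{Im}x|\le1$. Insert the expansion of $J_2$ into (A.1) and write each product of cosines as a sum. The term containing $B$ and the terms of frequency $x+Dj$ are rapidly decreasing, so

$$k(x)=\sqrt{2\pi}\,x^{-3/2}\sum_{j\ge1}R_j\,j^{3/2-\nu}\varphi(x-Dj)+O(x^{-5/2}).$$

Thus we may take $\Psi(x)=\sqrt{2\pi}\,D^{\nu-3/2}\sum_{j\ge1}R_j\varphi(x-Dj)$.

Since $\varphi(0)>0$, a large $D$ gives $\inf_j|\Psi(Dj)|>0$. The translates $\Psi(Dj+\cdot)$ are uniformly bounded on the strip. If (A.3) failed, Montel's theorem would give an analytic limit of these translates that is non-zero at the origin and vanishes on a real set of positive measure. This is impossible. ∎

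**Proof of Lemma 3.** For $w\ge0$, Lemma 1(b) gives

$$\big|k(h|\xi\pm w\mathbf e|)-k(hw)\big|\le Ch|\xi|(1+|\xi|)^{\nu_0}(1+hw)^{-\nu_0}.$$

As $\hat\chi$ decreases rapidly, (5) yields the bound for the ripple. Taking $w=0$ yields the bound for the hill.

For the mosaic, (7) and $\hat\zeta(0)=0$ give

$$|\hat\phi^M_w(\xi)|\le25AJ(2J)^{-2}\,|\hat\zeta(\xi/2J)|\le CAw^{-2}|\xi|.$$

Now apply (5) and Lemma 1(c). ∎

### A.2. A uniform expansion

Put $\ell=\log n$, so that $h\le\ell^{-2}$ and $\sigma\le\ell^{-2}$ on $\mathcal H_n$. Define

$$v_{it}=(s_i-s_t)/h,\qquad w_{it}=\sigma^2K(|v_{it}|),\qquad z_{it}=(1,v_{it}^T)^T\otimes X_i.$$

We use the parameter $\theta_t=(a_t,hb_t)\in\mathbb R^{3p}$, with level groups $\theta_j^a=a_j$ and slope groups $\theta_j^b=hb_j$. Other arrays are split into groups in the same way.

Let $L_t(\theta)=\sum_iw_{it}\rho_\tau(Y_i-z_{it}^T\theta)$. After division by $n^2$, criterion (2) becomes $n^{-1}\sum_tL_t(\theta_t)+\sum_G\lambda_G\|\theta_G\|$. The weights of the slope and level groups are

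$$\lambda_j^b=\kappa\|\tilde\theta_j^b\|^{-3/2},\qquad \lambda_j^a=2^{-3/4}h^{-1/2}\kappa\|\tilde\theta_j^a\|^{-3/2},\qquad \kappa=2^{3/4}n^{-3/2}h^{1/2}\lambda.$$

An array $\hat\theta$ is a minimizer exactly when there are $g_t\in-\partial L_t(\hat\theta_t)$ such that, for every group $G$,

$$\|g_G\|\le\lambda_G,\qquad\text{and}\qquad g_G=\lambda_G\hat\theta_G/\|\hat\theta_G\|\ \text{ if }\hat\theta_G\ne0.\tag{A.4}$$

Let $M_t=\sum_iw_{it}(1,v_{it}^T)^T(1,v_{it}^T)$. Every window contains a full quadrant of its disc, so the eigenvalues of $M_t$ are bounded away from zero and infinity.

Call $t$ an *edge site* if it lies within $h$ of the boundary, and an *interior site* otherwise. Edge sites form a fraction $O(h)$ of all sites. At interior sites, symmetry gives the same matrix $M_t=\operatorname{diag}(\mu_0,\mu,\mu)$.

Let $\theta_t^*$ collect the least squares affine fits to the noiseless surfaces $\beta_j$, with weights $w_{it}$. Their error on the window is $O(e)$, where $e=\min(h^2,\max_j\|\beta_j\|_\infty)$. At edge sites, the fitted levels are $c_j$ and the fitted slopes vanish. At interior sites,

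$$\mu\theta_{tj}^{*b}=\sum_iw_{it}v_{it}\{\phi_j(s_i)-\phi_j(s_t)\}.$$

This is a Riemann sum of mesh $\sigma$ for an integrand with Lipschitz constant $O(h)$, and the corresponding integral is Lipschitz in $s_t$. Hence

$$\mu\|\theta_j^{*b}\|=S_h(\phi_j)+O(n^{-1/2})=S_h(\phi_j)+o(\sigma).\tag{A.5}$$

Finally, put

$$Z_t=\sum_iw_{it}z_{it}\{\tau-I(\epsilon_i<0)\},\qquad N^2=\sigma^2\tau(1-\tau)\int K(|v|)^2|v|^2dv.$$

**Lemma 4.** *Assume (C1)–(C3) and let $\beta\in\mathcal F(0)$. With probability at least $1-C/n$, the following hold for all $h\in\mathcal H_n$ and all $t,j,j'$.*

*(a) If $|\delta|\le1$, $g\in-\partial L_t(\theta_t^*+\delta)$ and $\Delta=|\delta|+e$, then*

$$|g-Z_t+f_0(M_t\otimes\Omega)\delta|\le C\big(\Delta^2+\sigma\sqrt{\ell\Delta}+\ell\sigma^2\big).$$

*(b) $|Z_t|\le C\sigma\sqrt\ell$, $\|Z\|\le C\sigma$ and $\langle Z_j^b,Z_{j'}^b\rangle=N^2\Omega_{jj'}+o(\sigma^2)$.*

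*(c) $|\langle Z_j^b,\theta_{j'}^{*b}\rangle|\le o(\sigma)(\sigma+\|\theta_{j'}^{*b}\|)$.*

**Proof.** First fix $h$, $t$ and $\delta$. Each probability bound below can be made smaller than any prescribed power of $1/n$ by enlarging $C$.

For (a), almost surely no residual vanishes. The normal equations for $\theta_t^*$ and the Lipschitz property of $f$ give

$$E(g-Z_t)=-f_0(M_t\otimes\Omega)\delta+O(\Delta^2).$$

The summands of $g-Z_t$ are independent and bounded by $C\sigma^2$, and their variances sum to at most $C\sigma^2\Delta$. Bernstein's inequality gives (a). It also gives the bound on $|Z_t|$.

For (b), fix $d\in\mathbb R^p$ and let $U_i=d^TX_i\{\tau-I(\epsilon_i<0)\}$. These variables are independent, centred and bounded. We have $\sum_jd_jZ_j^b=\mathsf WU$, where the matrix $\mathsf W$ has bounded absolute row and column sums. Thus $\mathsf A=n^{-1}\mathsf W^T\mathsf W$ satisfies

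$$\|\mathsf A\|_{op}\le C/n,\qquad \tau(1-\tau)\operatorname{tr}\mathsf A=(1+o(1))N^2,\qquad \|\mathsf A\|_F^2\le C\sigma^2/n.$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $|U^T\mathsf AU-EU^T\mathsf AU|$ by $C(\|\mathsf A\|_F\sqrt x+\|\mathsf A\|_{op}x)$ with probability at least $1-2\exp(-x)$. For $x=C\ell$, this bound is $o(\sigma^2)$. Polarization gives the inner products, and the same argument bounds the level groups of $Z$.

For (c), Hoeffding's inequality gives the bound $C(\ell/n)^{1/2}\|\theta_{j'}^{*b}\|$, and $(\ell/n)^{1/2}=o(\sigma)$.

To obtain uniformity, take a net in $(h,\delta)$ of polynomial cardinality. Choose it so fine that $w_{it}$, $z_{it}$, $\theta_t^*$ and all residuals change by at most $n^{-3}$ on passing to the nearest net point. By Bernstein's inequality, at each net point and site, at most $C\ell$ residuals lie within $n^{-3}$ of zero. Only these residuals can vanish or change sign, and each contributes $O(\sigma^2)$ to a subgradient. A union bound completes the proof. ∎

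From now on we work on the event of Lemma 4.

**Lemma 5.** *Suppose that $e^2\le\sigma$. Let $g\in-\partial L_t(\theta)$, and suppose that $g^T(\theta-\theta^0)\ge-\gamma|\theta-\theta^0|$ for some $\theta^0$ and $\gamma\ge0$. Then*

$$|g|+\min(|\theta-\theta_t^*|,1)\le Cu,\qquad\text{where } u=\gamma+|\theta^0-\theta_t^*|+|Z_t|+\sigma.$$

**Proof.** Subgradients are bounded, so we may assume that $u$ is below a small constant $c_1$. The remainder in Lemma 4(a) is at most $C(|\delta|^2+\ell^{-1/2}|\delta|+\sigma)$.

Suppose that $|\theta-\theta^0|>C_1u$. Let $d$ be the unit vector from $\theta^0$ towards $\theta$, and take $g'\in-\partial L_t(\theta^0+C_1ud)$. Convexity gives $d^Tg'\ge d^Tg\ge-u$. On the other hand, Lemma 4(a) gives

$$d^Tg'\le-cC_1u+Cu+C(C_1+1)^2u^2+C\ell^{-1/2}(C_1+1)u.$$

Choosing $C_1$ large and then $c_1$ small produces a contradiction. Hence $|\theta-\theta_t^*|\le(C_1+1)u$, and Lemma 4(a) then bounds $|g|$. ∎

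Taking $g=0$ and $\theta^0=\theta_t^*$ shows that, whenever $e^2\le\sigma$,

$$\|\tilde\theta-\theta^*\|\le C\sigma.\tag{A.6}$$

### A.3. When identification fails

Under (C4), relabel the covariates so that $V_2<V_3$. Note that $V_1=1\le V_2$.

**Lemma 6.** *There is $c_0>0$ with the following property. Suppose that all $c_j=0$, that $\mathcal A_V=\{1,2\}$ and that $\max_j\|\beta_j\|_\infty\le n^{-1/4}$. If $h\in\mathcal H_n$ and $\min_{j=1,2}S_h(\phi_j)\le c_0\sigma$, then $\hat{\mathcal A}_V\ne\mathcal A_V$ for every $\lambda>0$ and all level penalties.*

**Proof.** By (A.4), $g_t^T\hat\theta_t\ge0$. Lemma 5 with $\theta^0=0$ gives

$$|\hat\theta_t-\theta_t^*|\le C(\sigma\sqrt\ell+|\theta_t^*|).$$

Since $|\theta_t^*|\le Cn^{-1/4}$ and $n^{-1/2}=h\sigma$, the remainder in Lemma 4(a) is $o(\sigma)$. At edge sites $\theta_t^*=0$, so these sites contribute $O(\sigma\sqrt{h\ell})=o(\sigma)$ to the norms of $g$, $Z$ and $\hat\theta$. The same statements hold for $\tilde\theta$.

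For the rest of this proof we consider only slope groups and drop the superscript $b$. With errors measured in $\|\cdot\|$,

$$g_j=Z_j-f_0\mu\sum_{j'}\Omega_{jj'}(\hat\theta_{j'}-\theta_{j'}^*)+o(\sigma).\tag{A.7}$$

Put $y_j=f_0\mu\theta_j^*$. Applying (A.7) to $\tilde\theta$, for which $g=0$, and using Lemma 4(b), we obtain

$$\|f_0\mu\tilde\theta_j-y_j\|=(1+o(1))\sqrt{V_j}\,N.\tag{A.8}$$

Suppose that $\hat{\mathcal A}_V=\{1,2\}$. For $j=1,2$, the array $g_j$ is a non-negative multiple of $\hat\theta_j$. Put $\varrho=\Omega_{23}$. As $\Omega_{12}=\Omega_{13}=0$, (A.7) gives numbers $\pi_j\in[0,1]$ with

$$g_j=\pi_j(Z_j+y_j)+o(\sigma)\quad(j=1,2),\qquad g_3=(Z_3-\varrho Z_2)+\varrho g_2+o(\sigma).$$

In particular, $\pi_2\|y_2\|\le\|g_2\|+C\sigma$. Lemma 4(b) and (c) then show that $\langle Z_3-\varrho Z_2,g_2\rangle=o(\sigma)(\sigma+\|g_2\|)$. Therefore

$$\|g_3\|^2=(1+o(1))\{(1-\varrho^2)N^2+\varrho^2\|g_2\|^2\}>0.\tag{A.9}$$

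Let $j\in\{1,2\}$ satisfy $S_h(\phi_j)\le c_0\sigma$, and fix $\eta>0$. For small $c_0$, (A.5) gives $\|y_j\|\le\eta N$, and hence $\|g_j\|\le(1+\eta+o(1))N$. By (A.4),

$$\|g_3\|\,\|\tilde\theta_3\|^{3/2}\le\kappa=\|g_j\|\,\|\tilde\theta_j\|^{3/2}.$$

Together with (A.8), this gives

$$(V_3/V_j)^{3/4}\le(1+\eta+o(1))^{3/2}\,\|g_j\|/\|g_3\|.$$

If $j=2$, (A.9) bounds the last ratio by $1+\eta+o(1)$. Thus $(V_3/V_2)^{3/4}\le(1+\eta)^{5/2}+o(1)$.

If $j=1$, (A.9) and the inequality $V_3\ge(1-\varrho^2)^{-1}$ bound the ratio by $(1+\eta+o(1))V_3^{1/2}$. Thus $V_3^{1/4}\le(1+\eta)^{5/2}+o(1)$.

Both conclusions are false for small $\eta$, because $V_3>V_2\ge1$. ∎

### A.4. When identification succeeds

**Lemma 7.** *Let $n^{-1/7}\le h\le n^{-1/10}$ and $\lambda=\Lambda n^{1/4}h^{-3}$, with $\Lambda$ a sufficiently large constant. Suppose that $\|\tilde\theta_j^b\|\ge\Lambda\sigma$ for $j\in\mathcal A_V$, and that $|c_j|\ge\sigma h^{-1/2}$ for $j\in\mathcal A_C$. Then every minimizer of (2) has the true structure.*

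**Proof.** Here $h^4\le\sigma\le h^{5/2}$ and $\kappa=2^{3/4}\Lambda\sigma^{5/2}$. Constants in this proof do not depend on $\Lambda$. We divide the groups into three kinds and bound their weights by (A.6).

- The *null* groups are the slope groups outside $\mathcal A_V$ and the level groups in $\mathcal A_Z$. Their weights are at least $c\Lambda\sigma$ and $c\Lambda\sigma h^{-1/2}$, respectively.
- The *faint* groups are the level groups in $\mathcal A_V$ with $\|\theta_G^*\|\le\sigma h^{-2/5}$.
- All other groups are *strong*. Their weights are at most $2\Lambda^{-1/2}\sigma$ for slopes and $C\Lambda h^{1/10}\sigma$ for levels, hence at most $\sigma$.

Let $x_t$ be the norm of the faint coordinates of $\theta_t^*$, so that $\|x\|\le C\sigma h^{-2/5}$. A coefficient with a faint level group has $L^2$ norm $O(h^2)$. Being Lipschitz, it has supremum norm $O(h)$, so $x_t\le Ch$. Moreover, $x_t$ has the same value at all edge sites, and it takes this value at half of all sites or more. Consequently,

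$$\|(x_t^2)_t\|=o(\sigma),\qquad \|x\,I_{\rm edge}\|\le C\sqrt h\,\|x\|=o(\sigma).\tag{A.10}$$

Let $\hat\theta$ be any minimizer under the constraint that the null groups vanish. Choose $g_t\in-\partial L_t(\hat\theta_t)$ satisfying (A.4) on the other groups, and put $\delta=\hat\theta-\theta^*$. Let $\gamma_t$ be the norm of the strong coordinates of $g_t$, and let $u_t=\gamma_t+|Z_t|+\sigma$. Then $\|u\|\le C\sigma$.

Apply Lemma 5 with $\theta^0$ obtained from $\theta_t^*$ by setting the faint coordinates to zero. This gives

$$|g_t|+\min(|\delta_t|,1)\le C(u_t+x_t).\tag{A.11}$$

At an interior site with $x_t>u_t$, we thus have $|\delta_t|\le Cx_t\le Ch$. The slope equations in Lemma 4(a) then read

$$g_{tj}^b=Z_{tj}^b-f_0\mu\sum_{j'\in\mathcal A_V}\Omega_{jj'}\delta_{tj'}^b+O(x_t^2+\sigma).$$

Solving the equations with $j\in\mathcal A_V$ gives $|\delta_t^b|\le C(u_t+x_t^2)$, and the same bound follows for $|g_t^b|$. Using (A.11) at the other sites, and then (A.10), we obtain

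$$\|g^b\|+\|\min(|\delta^b|,1)\|\le C\sigma,\qquad \|g\|+\|\min(|\delta|,1)\|\le C\sigma h^{-2/5}.\tag{A.12}$$

For large $\Lambda$, it follows that $\|g_G\|<\lambda_G$ on every null group. By convexity, the criterion at any $\theta$ exceeds its value at $\hat\theta$ by at least $\sum_{G\text{ null}}(\lambda_G-\|g_G\|)\|\theta_G\|$. Every unconstrained minimizer therefore vanishes on the null groups. It is then a constrained minimizer and satisfies (A.12).

Finally, recall that $\theta^*$ is bounded. If $\hat\theta_j^b=0$ for some $j\in\mathcal A_V$, then (A.12) gives $\|\theta_j^{*b}\|\le C\sigma$. For large $\Lambda$, this contradicts the hypothesis and (A.6). If $\hat\theta_j^a=0$ for some $j\in\mathcal A_C$, then $|c_j|\le C\sigma h^{-2/5}$, which is again a contradiction. ∎

### A.5. Proofs of the main results

For the exponent $\alpha$ under consideration, put $\omega=n^{\alpha/2}$. When $\alpha=\alpha_\nu$, (3) gives

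$$n^{1/2-\alpha}=h_\nu^{-2},\qquad (h_\nu\omega)^{-\nu}=h_\nu.\tag{A.13}$$

In both lower bounds, take $A=\varepsilon n^{-\alpha}$ with a small constant $\varepsilon$. Let $\beta_1=\phi^H$, let $\beta_2$ be a ripple or a mosaic with frequency in $[\omega/2,\omega]$, and let the other coefficients vanish. Then $\beta\in\mathcal F(cn^{-\alpha})$ for some $c>0$, and $\max_j\|\beta_j\|_\infty\le n^{-1/4}$. By Lemma 6, it suffices to prove that $\min_{j=1,2}S_h(\beta_j)/\sigma\le C\varepsilon$.

**Proof of Theorem 1.** For a general kernel, take $\nu=2$ and $\beta_2=\phi^M_\omega$. For $K_q$, take $\nu=q+3/2$ and $\beta_2=\phi^R_\omega$. In both cases $\alpha_\nu$ is the stated exponent, and Lemmas 1 and 3 give $S_h(\beta_2)\le CA(h\omega)^{-\nu}$. By (A.13),

$$S_h(\beta_1)/\sigma\le C\varepsilon(h/h_\nu)^2,\qquad S_h(\beta_2)/\sigma\le C\varepsilon(h_\nu/h)^{\nu-1}.$$

For every $h$, one of these bounds is at most $C\varepsilon$. ∎

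**Proof of Theorem 2.** Write $h=h_n$ and $T=h\omega$. For a general kernel, take $\alpha=5/18$ and distinguish three cases.

- If $h\le n^{-1/9}$, take $\beta_2=\phi^M_\omega$. Then $S_h(\beta_1)/\sigma\le C\varepsilon n^{2/9}h^2\le C\varepsilon$.
- If $h\ge n^{-1/18}$, take $\beta_2=\phi^M_\omega$. Then $S_h(\beta_2)/\sigma\le C\varepsilon n^{-1/18}/h\le C\varepsilon$.
- Otherwise, choose $x\in[T/2,T]$ attaining the minimum in Lemma 1(d), and take $\beta_2=\phi^R_{x/h}$.

In the last case, Lemma 3 gives

$$S_h(\beta_2)/\sigma\le C\varepsilon n^{2/9}\big(hT^{-4}+h^2T^{-3/2}\big)=C\varepsilon\big(n^{-1/3}h^{-3}+n^{1/72}h^{1/2}\big)\le C\varepsilon.$$

For $K_q$, take $\alpha=1/4$. Choose $T_0\ge1$ so that $k$ has a zero in $[T/2,T]$ whenever $T\ge T_0$. If $T<T_0$, take $\beta_2=\phi^M_\omega$, and note that $S_h(\beta_1)/\sigma\le C\varepsilon T_0^2$. Otherwise, let $x$ be such a zero and take $\beta_2=\phi^R_{x/h}$. Then $S_h(\beta_2)/\sigma\le C\varepsilon T^{1/2-q}\le C\varepsilon$. ∎

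**Proof of Theorem 3.** Let $j\in\mathcal A_V$, and consider the measure $(2\pi)^{-2}|\hat\phi_j|^2d\xi$, whose total mass is $\|\phi_j\|_{L^2}^2$. The Laplacian of $\phi_j$ has $L^2$ norm at most $L$, so the set $\{|\xi|>\omega\}$ has mass at most $L^2n^{-2\alpha}$. Since $|\hat\phi_j|\le\|\phi_j\|_{L^2}/2$, the unit disc has mass at most $\|\phi_j\|_{L^2}^2/(16\pi)$. For $M\ge2L$, the annulus $1\le|\xi|\le\omega$ therefore has mass at least $M^2n^{-2\alpha}/2$.

In cases 1 and 2, Lemmas 1(a) and 2(a) give $k(h|\xi|)\ge ch$ on this annulus. Hence

$$S_h(\phi_j)\ge cMn^{-\alpha}h=cM\sigma.$$

For large $M$, (A.5) and (A.6) give $\|\tilde\theta_j^b\|\ge\Lambda\sigma$.

In cases 3 and 4, let $\nu$ be the typical decay from Lemma 2(b). Choose $\eta$ so that the supremum in (6) is at most $1/(4p)$. Call $y\in[1,2]$ *bad for $j$* if the frequencies with $|k(yh_\nu|\xi|)|\le\eta h_\nu$ carry more than half the mass of the annulus. By (A.13), Fubini's theorem and Markov's inequality, the bad values have measure at most $1/(2p)$.

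Some $y$ is therefore bad for no $j$. At $h=yh_\nu$, we have $S_h(\phi_j)\ge\eta M\sigma/2$ for all $j\in\mathcal A_V$. For large $M$, all these indices are counted at this bandwidth in the definition of $\hat h_\nu$. By (A.6), no other index is counted at any bandwidth in $[h_\nu,2h_\nu]$. Thus, at $\hat h_\nu$, we have $\|\tilde\theta_j^b\|\ge\Lambda\sigma$ for every $j\in\mathcal A_V$.

In all four cases, $n^{-1/7}\le h\le n^{-1/10}$, and $|c_j|\ge M\sigma/h$ for $j\in\mathcal A_C$. Lemma 7 completes the proof. ∎

**Proof of Proposition 1.** Here $\sigma=h^2=n^{-1/3}$, so (A.6) gives $\|\tilde a_j-(\beta_j(s_t))_t\|\le Cn^{-1/3}$. Since $Q$ has area $1/4$, the $L^2$ distance from $\beta_j$ to the constants is at least $(\sqrt3/2)\|\phi_j\|_{L^2}$. The corresponding distance on the grid differs from it by $O(n^{-1/2})$. It remains to take $\Lambda>C$ and $M=4\Lambda$. ∎
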